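# Online Min-Max Optimization under the Two-Sided PL Condition: $\Theta(\kappa\log\kappa)$ Gradients per Round Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** For time-varying zero-sum games that satisfy a two-sided Polyak-Łojasiewicz (PL) condition with condition number $\kappa$, Vyas and Bullins bound the cumulative duality gap by the variation $U_T$ of the gap functions. Their algorithm runs an inner loop of $O(\kappa^3\log\kappa)$ gradient steps in every round. We determine how far this loop can be shortened: a dimension-free bound in terms of $U_T$ requires $\Theta(\kappa\log\kappa)$ queries per round, and that many suffice. Below the threshold, every randomized algorithm can be made to suffer a linear duality gap for a number of rounds exponential in the dimension. This happens even though all the games share one gap function, one saddle point and the same best responses. Above the threshold, a proximal method with $K$ queries per round attains the bound with factor $O(1+\kappa^2\log\kappa/K)$.

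## 1 Introduction

In online optimization, a learner commits to a point $z_t$ and then meets a loss $g_t$ (Zinkevich, 2003). When the losses drift, a standard measure of performance is the dynamic regret
$$\text{D-Regret}_T=\sum_{t=1}^T\Big(g_t(z_t)-\min_z g_t(z)\Big).$$
For smooth PL losses with condition number $\kappa$, a gradient step shrinks the suboptimality by the factor $1-1/\kappa$ (Karimi et al., 2016). One gradient per round therefore keeps the dynamic regret within $\kappa$ times the sum of the initial error and the total variation of the functions $g_t-\min g_t$. The learner never has to solve any single problem, because small gains accumulate over the rounds.

For a sequence of zero-sum games $f_t(x,y)$, the corresponding measure is the cumulative duality gap
$$\text{Dual-Gap}_T=\sum_{t=1}^T g_t^*(x_t,y_t),\qquad g_t^*(x,y)=\max_{y'}f_t(x,y')-\min_{x'}f_t(x',y).$$
Zhang et al. (2022) studied it for bilinear games, after Cardoso et al. (2019) had shown that matching the value of the cumulative game conflicts with the individual regrets. Anagnostides et al. (2023) and Meng and Liu (2024) treat convex-concave games.

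Vyas and Bullins (2026) replace convexity by the two-sided PL condition of Yang et al. (2020). They prove
$$\text{Dual-Gap}_T=O\big(g_1^*(z_1)+U_T\big),\qquad U_T=\sum_{t=1}^{T-1}\sup_z\big(g^*_{t+1}(z)-g^*_t(z)\big), \tag{1}$$
where $z=(x,y)$ and $U_T$ is defined as in their proof. Their algorithm runs alternating gradient descent ascent (AGDA) on each $f_t$ until the gap has dropped by a constant factor, which takes $O(\kappa^3\log\kappa)$ steps. Faster offline solvers (Chen et al., 2022; Yang et al., 2022) would reduce this to $\tilde O(\kappa^2)$. The minimization case suggests that the inner loop could be removed altogether, at the price of a factor depending on $\kappa$.

Known lower bounds do not exclude this. Yue et al. (2023) prove a lower bound of $\Omega(\kappa\log(1/\epsilon))$ for PL minimization. For games that are PL on one side, Pan and Li (2026) show that deterministic methods need a linear dependence on $\kappa$, and Ha (2026) shows that stochastic gradient descent ascent is suboptimal. These results bound the total work on one fixed function, and that work can be spread over many rounds.

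### 1.1 Our contributions

We show that the inner loop cannot be removed, and we find its optimal length up to an absolute constant.

**A lower bound with no variation.** With at most $c\kappa\ln\kappa$ queries per round, no randomized algorithm can guarantee even a one percent reduction of the gap within $e^{n/(16\kappa^2)}/\kappa$ rounds, where $n$ is the dimension of each player (Theorem 3.1). The hard sequences have $U_T=0$. The static duality gap, the dynamic saddle point regret and the sum of the individual regrets are linear on them as well (Corollary 3.2).

**A matching algorithm.** A budget of $O(\kappa\log\kappa)$ queries per round gives (1) with factor $O(\kappa)$. A budget of $O(\kappa^2\log\kappa)$ gives it with an absolute constant (Theorem 4.1).

## 2 Preliminaries

All norms are Euclidean. As for AGDA, the decision sets are $\mathbb R^m$ and $\mathbb R^n$. For a game $f$ we write
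$$\varphi(x)=\max_y f(x,y),\qquad \psi(y)=\min_x f(x,y),\qquad g^*(x,y)=\varphi(x)-\psi(y).$$

**Definition 2.1 (Smooth two-sided PL games).** For $0<\mu\le L$, the class $\mathcal F(L,\mu)$ consists of the functions $f$ with $L$-Lipschitz gradient for which the extrema above are attained and, for all $(x,y)$,
$$\|\nabla_xf(x,y)\|^2\ge2\mu\big(f(x,y)-\psi(y)\big),\qquad \|\nabla_yf(x,y)\|^2\ge2\mu\big(\varphi(x)-f(x,y)\big).$$
The condition number is $\kappa=L/\mu$.

### 2.1 The online min-max setting with $K$ queries per round

A sequence $f_1,\dots,f_T\in\mathcal F(L,\mu)$ is fixed in advance. In round $t$, a *$K$-query algorithm* acts as follows.

- It plays a pair $z_t=(x_t,y_t)$.
- It then chooses $K$ points adaptively and receives the value and gradient of $f_t$ at each of them.
- It loses access to $f_t$ when the round ends.

The algorithm controls both players, knows $L$ and $\mu$, and may randomize. Its memory and computation are unlimited.

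**Definition 2.2 (Tracking).** An algorithm *tracks with factor $\Gamma$* if $\mathbb E\,\text{Dual-Gap}_T\le\Gamma\,(g_1^*(0)+U_T)$ for every $T$ and every sequence in $\mathcal F(L,\mu)$. Let $K^*(\kappa)$ be the least $K$ for which $K$-query algorithms can track with a factor independent of the dimension.

## 3 A Lower Bound on the Length of the Inner Loop

**Theorem 3.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $K\le c\kappa\ln\kappa$ and $m=n\ge16\kappa^2\ln(\kappa T)$. For every $K$-query algorithm there are $f_1,\dots,f_T\in\mathcal F(L,\mu)$ and a point $(x^*,y^*)$ such that:*

1. *In every round, $x^*$ is the unique best response to every $y$, and $y^*$ is the unique best response to every $x$.*
2. *All rounds have the same gap function $g^*$, and $g^*(0)>0$. In particular $U_T=0$.*
3. *With probability at least $9/10$, we have $g^*(z_t)\ge0.99\,g^*(0)$ for all $t\le T$.*

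The proof, in Appendix B.3, applies to any oracle whose answer depends only on the values of $f_t$ arbitrarily near the query. Higher derivatives therefore do not help. The theorem also holds if the decision sets are balls of radius at least $2$ about the origin, on which the hard games are Lipschitz.

Vyas and Bullins also measure performance through $g_t'(x,y)=f_t(x,y')-f_t(x',y)$, where $(x',y')$ is the saddle point of $\sum_tf_t$. They set $\text{SDual-Gap}_T=\sum_tg_t'(z_t)$ and $\text{DSP-Reg}_T=\sum_t(g_t'(z_t)-\min g_t')$. Let $\text{Reg}^1_T$ and $\text{Reg}^2_T$ be the static regrets of the two players.

**Corollary 3.2.** *On the sequence of Theorem 3.1, with probability at least $9/10$,*
$$\text{Dual-Gap}_T=\text{SDual-Gap}_T=\text{DSP-Reg}_T=\text{Reg}^1_T+\text{Reg}^2_T\ge0.99\,g^*(0)\,T.$$

*Proof.* By item 1, $(x^*,y^*)$ is the cumulative saddle point and consists of the best fixed actions in hindsight. Hence $g_t'=g^*$ and $\min g'_t=0$. Each of the four quantities equals $\sum_tg^*(z_t)$. ∎

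### 3.1 The hard games

The saddle point lies in a hidden direction $e$. At every point that the algorithm can find, the game equals a weak quadratic plus a function $\Pi\in(-1,1)$ that does not involve $e$. This function is rotated afresh in every round.

At such points the suboptimalities of the players are roughly $1+\Pi$ and $1-\Pi$, and $\Pi$ must supply gradients large enough for both PL inequalities. For one player, a chain with geometrically shrinking steps does this for $\kappa\log\kappa$ queries. The difficulty is that the two suboptimalities add up to $2$. When one player is nearly optimal, the other must be offered steps of full size, and after $O(\kappa)$ of those the first player needs full-size steps again. We meet this demand with a *counter* that either player can drive back and forth many times.

The chain links, random rotations and radial cutoff follow Carmon et al. (2020); see also Woodworth and Srebro (2016). Geometrically scaled chains for PL functions appear in Yue et al. (2023). Gates that depend on the tail of a chain appear in Arjevani et al. (2023).

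**Parameters.** For a large integer $M$, put
$$\varepsilon=4^{-M},\quad \gamma=\varepsilon^4,\quad R=\varepsilon^{-5},\quad B=\varepsilon^{-10},\quad N=\varepsilon^{-12},\quad J=NM/B=M\varepsilon^{-2}.$$
The condition number will be $O(N)$, and the chains will have length $NM$. Throughout, $C$ denotes an absolute constant that may change from line to line, and $M$ exceeds a sufficiently large absolute constant.

**Scalar functions.** Fix a nondecreasing $C^\infty$ function $a$ with $a=0$ on $(-\infty,\frac12]$ and $a=1$ on $[1,\infty)$. Set
$$\chi(s)=1-a(s/2),\qquad \omega(s)=1-a(|s|),\qquad b(s)=\frac19\int_{-\infty}^s(3-|w|)_+\,dw .$$
Then $0\le b\le1$ and
$$b'\ge\tfrac19\ \text{ on }[-2,2],\qquad 1-b=\tfrac92\,(b')^2\ \text{ on }[0,\infty). \tag{2}$$

**Coordinates.** The index set $I$ has $2NM$ elements. Each $k\in I$ has a scale $\delta_k$ and a release time $\tau(k)$.

- The *counter indices* are the pairs $k=(i,l)\in[J]\times[B]$, where $i$ is called the block. They have $\delta_k=N^{-1/2}$ and $\tau(k)=(i-1)B/4+l$.
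- The *refinement indices* are the integers $k\in[NM]$. They have $\delta_k=N^{-1/2}2^{-\lceil k/N\rceil}$ and $\tau(k)=k$.

Note that $\delta_k^2\ge\varepsilon/N$ and $\sum_{k\in I}\delta_k^2\le M+1$. The *final indices* are those of block $J$ together with the last $B$ refinement indices. Vectors $p,q\in\mathbb R^I$ belong to the minimizing and maximizing player, respectively. We write $\bar p_k=p_k/\delta_k$ and $\bar q_k=q_k/\delta_k$.

**The counter.** The progress of the players in block $i$ is
$$u_i=\frac1N\sum_{l=2}^Ba(\bar p_{i,l-1})\,b(\bar p_{i,l}),\qquad v_i=\frac1N\sum_{l=2}^Ba(\bar q_{i,l-1})\,b(\bar q_{i,l}).$$
Both lie in $[0,\varepsilon^2]$. With $\alpha(h)=h/\sqrt{h+\varepsilon}$, define
$$H_0=\tfrac12,\qquad H_i=H_{i-1}-\alpha(H_{i-1})\,u_i+\alpha(1-H_{i-1})\,v_i,\qquad H=H_J .$$

**The gates.** Enough progress by either player opens the next block for both. Let $\sigma_0=1$ and, for $i\in[J]$,
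$$\sigma_i=\frac1B\sum_{j\ge i}\sum_{l=1}^B\big(a(\bar p_{j,l})+a(\bar q_{j,l})\big).$$
The first links of the blocks are collected in
$$E=\frac1N\sum_{i=1}^Ja(\sigma_{i-1})\big(b(\bar q_{i,1})-b(\bar p_{i,1})\big).$$
Also let $\sigma_{\rm end}=\frac1B\sum_{k\text{ final}}(a(\bar p_k)+a(\bar q_k))$, so that $\sigma_{\rm end}\ge\sigma_J$.

**The refinement chain and the barrier.** With the convention $\bar p_0=1$, and with $p^-_k=\min\{p_k+\delta_k,0\}$ for all $k\in I$, put
$$r(p)=\varepsilon+\sum_{k=1}^{NM}\delta_k^2\big(1-a(\bar p_{k-1})\,b(\bar p_k)\big),\qquad \beta(p)=\varepsilon^2\int_0^{\|p^-\|^2/\varepsilon^2}\chi(s)\,ds .$$
The barrier $\beta$ supplies a gradient when a coordinate is moved in the wrong direction. These parts combine into
$$\Pi(p,q)=2\Big[(1-H)\,r(p)+H\big(1-r(q)\big)\Big]-1+E+\beta(p)-\beta(q).$$

**The game.** Let $e\in\mathbb R^n$ be a unit vector, and let $A$ be a matrix with orthonormal columns $A_k\in\mathbb R^n$, $k\in I$. The map $\rho(x)=\chi(\|x\|/R)\,x$ is the identity on the ball of radius $R$ and satisfies $\|\rho(x)\|\le\min\{\|x\|,2R\}$. Write
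$$\zeta=\langle e,\rho(x)\rangle,\quad \eta=\langle e,\rho(y)\rangle,\quad p=A^\top\rho(x),\quad q=A^\top\rho(y),\quad \Omega=\omega(\zeta)\,\omega(\eta)\big(1-a(\sigma_{\rm end})\big),$$
and define
$$f_{e,A}(x,y)=\frac\gamma2\big(\|x\|^2-\|y\|^2\big)+\chi(\zeta)-\chi(\eta)+\chi(\zeta)\chi(\eta)\,\Pi(p,q)-2\gamma(\zeta-\eta)(1-\Omega). \tag{3}$$

### 3.2 Properties of the hard games

Theorem 3.1 rests on three lemmas, which are proved in Appendix B.

**Lemma 3.3 (The gap function does not depend on $A$).** *In $f_{e,A}$, the unique best response of either player to any action is $2e$. The gap function is $\varphi(x)+\varphi(y)$, where*
$$\varphi(x)=\chi(\zeta)+\tfrac\gamma2\|x\|^2-2\gamma\zeta+2\gamma\ \ge\ \chi(\zeta).$$

**Lemma 3.4 (Conditioning).** *There is an absolute constant $C_*\ge1$ such that $f_{e,A}\in\mathcal F\big(C_*,1/(C_*N)\big)$ whenever $\|A^\top e\|_\infty\le1/N$.*

We allow $A^\top e\neq0$ because exact orthogonality would reveal $e$ once the algorithm had collected enough columns over many rounds.

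Let $p^{\le j}$ denote $p$ with all coordinates of release time greater than $j$ set to zero.

**Lemma 3.5 (One release time per query).** *Let $1\le j\le NM/8$. On the open set where $|\zeta|,|\eta|<\frac12$ and $|\bar p_k|,|\bar q_k|<\frac12$ for all $k$ with $\tau(k)\ge j$, we have*
$$f_{e,A}(x,y)=\tfrac\gamma2\big(\|x\|^2-\|y\|^2\big)+\Pi\big(p^{\le j},q^{\le j}\big). \tag{4}$$

## 4 A Matching Algorithm

Our algorithm takes inexact proximal steps on $\varphi$ and on $-\psi$. Proximal regularization is a known tool for PL games (Chen et al., 2022; Yang et al., 2022). What matters here is that a single such step contracts the gap function itself. The progress then survives any change of $f_t$ that leaves $g_t^*$ unchanged.

Let $k_0=\lceil4\kappa\ln(480\kappa^2)\rceil$.

> **Algorithm 1: Online Proximal Descent Ascent**
>
> **Subroutine** $\mathrm{Prox}(f,x^0,y^0)$. For $j=0,\dots,k_0-1$, set
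> $$x^{j+1}=x^0-\tfrac1{2L}\nabla_xf(x^j,y^j),\qquad y^{j+1}=y^j+\tfrac1{4L}\nabla_yf(x^j,y^j).$$
> Return $x^{k_0}$.
>
> **Main loop.** Start from $(x,y)=(0,0)$. In round $t$, play $(x,y)$ and put $\tilde f_t(y,x)=-f_t(x,y)$. Then repeat the following update $\lfloor K/(2k_0)\rfloor$ times:
> $$(x,y)\leftarrow\big(\mathrm{Prox}(f_t,x,y),\ \mathrm{Prox}(\tilde f_t,y,x)\big).$$

**Theorem 4.1.** *If $K\ge2k_0$, then on every sequence in $\mathcal F(L,\mu)$, Algorithm 1 satisfies*
$$\text{Dual-Gap}_T\le\Big(1+\frac{48\,\kappa k_0}{K}\Big)\big(g_1^*(0)+U_T\big).$$

The proof is in Appendix C. Together, the two theorems locate the threshold.

**Corollary 4.2.** *$K^*(\kappa)=\Theta(\kappa\log\kappa)$ as $\kappa\to\infty$.*

*Proof.* Theorem 4.1 gives $K^*\le2k_0$. If $K\le c\kappa\ln\kappa$, Theorem 3.1 forces $\Gamma\ge0.89\lfloor e^{n/(16\kappa^2)}/\kappa\rfloor$ when $m=n$. This is unbounded in $n$. ∎

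The threshold comes from the interaction between the players. If $f_t(x,y)=h_{1,t}(x)-h_{2,t}(y)$, a single query returns $\nabla g_t^*$, and gradient descent on $g_t^*$ tracks with factor $\kappa$.

## 5 Conclusion

Under the two-sided PL condition, a dimension-free bound on the duality gap in terms of $U_T$ needs an inner loop, and the shortest sufficient loop has length $\Theta(\kappa\log\kappa)$. A constant-factor change in the query budget moves the best tracking factor from exponential in the dimension to $O(\kappa)$. We have not determined the best factor above the threshold, where Theorem 4.1 gives only an upper bound. We also do not know whether the dependence on $\kappa$ of the dimension in Theorem 3.1 is optimal.

# Appendix

## A Additional Lemmas

In this section, derivatives are taken with respect to $(p,q)$. The functions $u_i,v_i,H_i,\sigma_i,\sigma_{\rm end},E,r,\beta$ are $C^1$, and they are $C^\infty$ off finitely many hyperplanes. A Hessian bound off those hyperplanes is therefore a Lipschitz bound for the gradient.

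A nonnegative function $F$ with $\Lambda$-Lipschitz gradient satisfies
$$\|\nabla F\|^2\le2\Lambda F, \tag{5}$$
as one sees by taking a gradient step with step size $1/\Lambda$. Call a function *tame* if its absolute value and the Lipschitz constant of its gradient are bounded by an absolute constant. By (5), tame functions have bounded gradients. Hence the sum and the product of two tame functions are tame.

**Lemma A.1 (The counter).** *For all $i$, we have $H_i\in[0,1]$ and $H_i(q,p)=1-H_i(p,q)$. The function $H$ is tame and nonincreasing in each $u_i$. If $\sigma_i<1$ and $H\ge\varepsilon$, then $|\partial H/\partial u_i|\ge\sqrt H/4$.*

*Proof.* For $h\in[0,1]$ and $s=h+\varepsilon$, we have
$$\alpha(h)^2\le h,\qquad \frac1{2\sqrt s}\le\alpha'(h)=\frac{h+2\varepsilon}{2s^{3/2}}\le\frac1{\sqrt s},\qquad|\alpha''(h)|\le s^{-3/2}. \tag{6}$$
Since $\alpha(h)\varepsilon^2\le h$, the recursion stays in $[0,1]$. The symmetry follows by induction.

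*Dependence on $u_i$.* Put $\theta_i=\alpha'(H_{i-1})u_i+\alpha'(1-H_{i-1})v_i$. Then $0\le\theta_i\le\varepsilon^{-1/2}(u_i+v_i)<1$, and
$$\frac{\partial H}{\partial u_i}=-\alpha(H_{i-1})\prod_{j>i}(1-\theta_j)\le0 .$$
If $\sigma_i<1$, then $\sum_{j\ge i}(u_j+v_j)\le B\sigma_i/N\le\varepsilon^2$. So the product is at least $1/2$, and $|H-H_{i-1}|\le\varepsilon^2$. If also $H\ge\varepsilon$, then $\alpha(H_{i-1})\ge\sqrt{H/2}-\varepsilon^{3/2}\ge\sqrt H/2$. This proves the last claim.

*Gradient.* Each summand of $u_i$, including the factor $1/N$, has bounded Hessian, and each coordinate occurs in at most two summands. Hence $\|\nabla^2u_i\|\le C$, and (5) gives $\|\nabla u_i\|^2\le C_0u_i$ for an absolute constant $C_0$. The same holds for $v_i$.

Let $W(h)=s(3-\sqrt s)$, again with $s=h+\varepsilon$. On $[0,1]$ we have $s\le W\le3s$, $W'\ge\frac12$, $|W''|\le\varepsilon^{-1/2}$, and
$$2W\alpha'-W'\alpha=\frac h2+\frac{2\varepsilon(3-\sqrt s)}{\sqrt s}\ge\frac s2. \tag{7}$$
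We show by induction that $\|\nabla H_i\|^2\le4C_0W(H_i)$. This is clear for $i=0$.

Write $h=H_{i-1}$, $u=u_i$, $v=v_i$ and $\bar\alpha=\alpha(1-h)$. The gradients of $h$, $u$ and $v$ have disjoint supports, so
$$\|\nabla H_i\|^2\le(1-\theta_i)^2\|\nabla h\|^2+C_0(su+\bar\alpha v). \tag{8}$$
By Taylor's theorem and $u,v\le\varepsilon^2$,
$$W(H_i)\ge W(h)-W'(h)\alpha(h)u+\tfrac12\bar\alpha v-\varepsilon^{3/2}(u+\bar\alpha v).$$
Since $\theta_i\ge\alpha'(h)u$ and $W(\alpha')^2\le3$,
$$(1-\theta_i)^2W(h)\le W(h)-2W(h)\alpha'(h)u+3\varepsilon^2u .$$
Subtracting, and using (7) and $s\ge\varepsilon$, we get
$$W(H_i)-(1-\theta_i)^2W(h)\ge\tfrac14(su+\bar\alpha v).$$
With (8), this completes the induction. By symmetry,
$$\|\nabla H_i\|^2\le C\big(\min\{H_i,1-H_i\}+\varepsilon\big). \tag{9}$$

*Hessian.* Let dots denote derivatives along a unit vector $\xi$, and let $\xi_i$ be the part of $\xi$ in block $i$ of both players. Then
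$$\ddot H_i=(1-\theta_i)\ddot h-\alpha''(h)\dot h^2u-2\alpha'(h)\dot h\dot u-\alpha(h)\ddot u+\alpha''(1-h)\dot h^2v-2\alpha'(1-h)\dot h\dot v+\alpha(1-h)\ddot v .$$
By (6), we have $u/\sqrt s\le2\theta_i$ and $u\le3\theta_i$. Combining these with (6) and (9) gives
$$|\alpha''(h)|\dot h^2u\le C\theta_i,\qquad |\alpha'(h)\dot h\dot u|\le C\sqrt u\,\|\xi_i\|\le C(\theta_i+\|\xi_i\|^2),\qquad|\alpha(h)\ddot u|\le C\|\xi_i\|^2 .$$
The three terms in $v$ obey the same bounds. Thus, for an absolute constant $C_1$,
$$|\ddot H_i|\le(1-\theta_i)|\ddot H_{i-1}|+C_1\theta_i+C_1\|\xi_i\|^2 .$$
By induction, $|\ddot H_i|\le C_1\big(1+\sum_{j\le i}\|\xi_j\|^2\big)\le2C_1$. ∎

**Lemma A.2.** *The functions $\Pi$ and $\gamma\,a(\sigma_{\rm end})$ are tame. Moreover, $\varepsilon\le r\le\frac13+\varepsilon$ and*
$$\Pi(q,p)=-\Pi(p,q),\qquad|\Pi|\le1-\varepsilon,\qquad 1+\Pi\le3\big(H+r(p)\big).$$

*Proof.* The refinement scales satisfy $\sum_k\delta_k^2=\sum_{j=1}^M4^{-j}<1/3$, which gives the range of $r$. The bracket in the definition of $\Pi$ therefore lies in $[\varepsilon,1-\varepsilon]$ and is at most $H+r(p)$. Also,
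$$|E|+|\beta(p)-\beta(q)|\le J/N+2\varepsilon^2\le\varepsilon .$$
The two inequalities follow. Antisymmetry follows from Lemma A.1 and the symmetry of the $\sigma_i$.

The function $r$ is tame because $\delta_k\le\delta_{k-1}$ and each coordinate occurs in at most two summands. The function $\beta$ is tame because $\nabla\beta=2\chi(\|p^-\|^2/\varepsilon^2)\,p^-$ is $C$-Lipschitz.

The Hessian of $\sigma_i$ is diagonal, with norm at most $CN/B=C\varepsilon^{-2}$. The derivatives of $a$ vanish beyond $1$, so (5) gives
$$\|\nabla a(\sigma_i)\|^2+\|\nabla^2a(\sigma_i)\|\le C\varepsilon^{-2}.$$
In $\nabla^2E$, the terms containing $b''$ form a diagonal matrix with bounded entries. The remaining terms have total norm at most $C(J/N)(\varepsilon^{-2}+\varepsilon^{-1}\sqrt N)\le1$. Hence $E$ is tame, and so is $\Pi$.

Finally, $\|\nabla^2\sigma_{\rm end}\|\le C/(B\min_k\delta_k^2)=C\varepsilon^{-3}$. The same argument gives $\gamma\|\nabla^2a(\sigma_{\rm end})\|\le C\varepsilon$. ∎

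## B Proofs for the Lower Bound

We write $f=f_{e,A}$ and $x^*=y^*=2e$. By Lemma A.2, $f(y,x)=-f(x,y)$, so it is enough to treat the minimizing player.

### B.1 The gap function and the PL inequality

**Proof of Lemma 3.3.** Let $\varphi$ be the function in the statement. At $x^*$ we have $\chi(\zeta)=\Omega=0$, so $f(x^*,y)=-\varphi(y)$. Therefore
$$\Delta:=f(x,y)-f(x^*,y)=\Big[\tfrac\gamma2\|x\|^2-2\gamma\zeta+2\gamma\Big]+\chi(\zeta)\big(1+\chi(\eta)\Pi\big)+2\gamma(\zeta-\eta)\Omega. \tag{10}$$
The bracket equals $\frac\gamma2\|x-x^*\|^2$ if $\|x\|\le R$, and it is at least $\frac\gamma2(\|x\|-2)^2>0$ otherwise. The second term is nonnegative.

If $\Omega>0$, then $|\zeta|,|\eta|<1$. In that case the second term is at least $\varepsilon$ and the third is at least $-4\gamma$. Thus $\Delta>0$ whenever $x\ne x^*$. It follows that $\min_xf(x,y)=-\varphi(y)$, and antisymmetry gives $\max_yf(x,y)=\varphi(x)$. ∎

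**Proof of Lemma 3.4.** By Lemma A.2, the part of (3) after the quadratic is a tame function of $(\rho(x),\rho(y))$ plus a linear function of them with slope $O(\gamma)$. The derivative of $\rho$ is bounded and Lipschitz with absolute constants. So this part has a bounded, $C$-Lipschitz gradient, and $\nabla f$ is $C$-Lipschitz.

Let $G=\nabla_xf(x,y)$. It remains to prove that
$$\Delta\le CN\|G\|^2. \tag{11}$$
We will use the bound $\|A^\top e\|\le\sqrt{2NM}/N\le\varepsilon^5$.

**Case 1: $\|x\|>R$.** Since $\gamma R=1/\varepsilon$, we have $\|G\|\ge\gamma\|x\|-C\ge\gamma\|x\|/2$. By (10),
$$\Delta\le\tfrac\gamma2(\|x\|+2)^2+3\le\gamma\|x\|^2\le4\|G\|^2/\gamma .$$

In the remaining cases $\|x\|\le R$, so $\rho(x)=x$ and the derivative of $\rho$ at $x$ is the identity.

**Case 2: $\Omega=0$.** The nonnegative $C^1$ function $\Omega$ has zero gradient here, so
$$G=\gamma(x-x^*)+\chi'(\zeta)\big(1+\chi(\eta)\Pi\big)e+\chi(\zeta)\chi(\eta)\,A\nabla_p\Pi .$$
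We have $\chi(\zeta)+|\chi'(\zeta)|\le C|\zeta-2|$ and $\chi(\zeta)\le C(\zeta-2)^2$.

Take the inner product of $G$ with $e$. The first two terms are both nonpositive if $\zeta\le2$, and the second vanishes if $\zeta>2$. The third has absolute value at most $C\varepsilon^5|\zeta-2|$. Hence $\|G\|\ge\gamma|\zeta-2|/2$. It follows that
$$\gamma\|x-x^*\|\le\|G\|+C|\zeta-2|\le C\|G\|/\gamma .$$
Now (10) gives $\Delta\le C\gamma^{-3}\|G\|^2=CN\|G\|^2$.

**Case 3: $\Omega>0$.** Here $|\zeta|,|\eta|<1$ and $\sigma_{\rm end}<1$, and $\chi(\zeta)=\chi(\eta)=1$ nearby. Differentiating (3) gives
$$G=\gamma x+A(\mathrm{err}-D)+\lambda e,\qquad|\lambda|\le C\gamma. \tag{12}$$
The vector $\mathrm{err}$ collects the derivatives that pass through the $\sigma_i$ and $\sigma_{\rm end}$. Writing $\partial_k=\partial/\partial p_k$, the vector $D$ has entries
$$D_k=2\big(1-r(p)-r(q)\big)|\partial_kH|+2(1-H)|\partial_kr(p)|+|\partial_k\beta(p)|+\sum_{i=1}^J\mathbf 1_{k=(i,1)}\,\delta_k\,a(\sigma_{i-1})\,b'(\bar p_k).$$
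This uses that $H$, $r(p)$ and $\beta(p)$ are nonincreasing in every $p_k$. All four terms are nonnegative, since $1-r(p)-r(q)\ge\frac14$. Also $D_k=0$ if $\bar p_k>3$.

The entry $\mathrm{err}_k$ vanishes unless $\bar p_k\in[\frac12,1]$, and
$$|\mathrm{err}_k|\le\frac{C(J/N+\gamma)}{B\delta_k}\le C\gamma\varepsilon^{-3}\delta_k=C\varepsilon\delta_k .$$
If $\bar p_k\le3$, then (12) and $|\langle A_k,e\rangle|\le1/N\le\delta_k$ give $\langle A_k,G\rangle\le-D_k+C\varepsilon\delta_k$. So for every $k\in I$,
$$D_k\le|\langle A_k,G\rangle|+C\varepsilon\delta_k. \tag{13}$$

*Step 1: the quadratic term.* Let $x^\circ$ be $x$ with its components along those $A_k$ with $\bar p_k\in[-1,3]$ removed. Then $\|x-x^\circ\|^2\le9(M+1)$. For all other $k$, we have $\mathrm{err}_k=0$ and $p_kD_k\le0$. So (12) gives
$$\langle x^\circ,G\rangle\ge\gamma\|x^\circ\|^2-C\gamma\|x^\circ\|,$$
and hence $\|x^\circ\|\le\|G\|/\gamma+C$. Therefore
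$$\gamma\|x-x^*\|^2\le C\|G\|^2/\gamma+C\gamma M\le N\|G\|^2+\varepsilon .$$
By (10), Lemma A.2 and $r\ge\varepsilon$, it now suffices to show that
$$H+r(p)\le CN\|G\|^2. \tag{14}$$

*Step 2: the barrier.* Suppose that $\|p^-\|>\varepsilon$. By (12),
$$\langle Ap^-,G\rangle\ge\gamma\|p^-\|^2-C\gamma\varepsilon^5\|p^-\| .$$
So $\|G\|\ge\gamma\varepsilon/2$ and $N\|G\|^2\ge1$, which gives (14). From now on we assume $\|p^-\|\le\varepsilon$. Then $\partial_k\beta=2p_k^-$, and so
$$D_k\ge2\delta_k\quad\text{whenever }\bar p_k<-2. \tag{15}$$

*Step 3: the counter.* Suppose that $H\ge\varepsilon$. Let $i\ge1$ be the first index with $\sigma_i<1$. It exists because $\sigma_J\le\sigma_{\rm end}<1$, and it satisfies $a(\sigma_{i-1})=1$. Since $\sigma_i<1$, block $i$ has a first index $k=(i,l)$ with $\bar p_k<1$. There are three possibilities.

- If $\bar p_k<-2$, then (15) applies.
- If $\bar p_k\ge-2$ and $l=1$, then the last term of $D_k$ is at least $\delta_k/9$, by (2).
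- If $\bar p_k\ge-2$ and $l\ge2$, then $a(\bar p_{i,l-1})=1$, so $\partial_ku_i\ge\delta_k/9$. By Lemma A.1, the first term of $D_k$ is at least $\sqrt H\,\delta_k/72$.

In every case $D_k\ge\sqrt H\,\delta_k/72$. As $\sqrt H\ge\sqrt\varepsilon$, inequality (13) yields $\|G\|\ge\sqrt H\,\delta_k/144$. Thus
$$H\le CN\|G\|^2\quad\text{whenever }H\ge\varepsilon. \tag{16}$$
This proves (14) when $H\ge\frac12$.

*Step 4: the refinement chain.* Suppose that $H<\frac12$, so that $D_k\ge|\partial_kr(p)|$. Since $\sigma_{\rm end}<1$, there is a first refinement index $j$ with $\bar p_j<1$. For all refinement indices $k\le j$ we have $a(\bar p_{k-1})=1$, and therefore $D_k\ge\delta_kb'(\bar p_k)$.

By (2) and (15), $D_j\ge\delta_j/9$. So (13) gives $\delta_j\le C\|G\|$. Using (2) for $k<j$, and then (13), we obtain
$$r(p)\le\varepsilon+\frac92\sum_{k<j}D_k^2+\sum_{k\ge j}\delta_k^2\le\varepsilon+9\|G\|^2+C\varepsilon^2+\frac43N\delta_j^2 .$$
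Since $\varepsilon\le N\delta_j^2$, this gives $r(p)\le CN\|G\|^2$. Finally, either $H<\varepsilon\le r(p)$ or (16) applies. This proves (14), and hence (11). ∎

### B.2 The chain property

**Proof of Lemma 3.5.** Every final index has release time greater than $(NM-B)/4\ge j$. On the stated set we therefore have $\sigma_{\rm end}=0$ and $\Omega=\chi(\zeta)=\chi(\eta)=1$. So $f$ equals the quadratic plus $\Pi(p,q)$.

A coordinate $p_k$ enters $\Pi$ only through $a(\bar p_k)$, $p_k^-$ and $b(\bar p_k)$. If $\tau(k)\ge j$, the first two are zero both before and after truncation. It remains to check that the coefficient of $b(\bar p_k)$ is zero when $\tau(k)>j$.

If $k$ has a predecessor in its block or in the refinement chain, that predecessor has release time at least $j$, so its factor $a$ vanishes. Otherwise $k=(i,1)$ with $i\ge2$. Among the blocks $i-1,\dots,J$, only the first $B/4$ indices of block $i-1$ have release time below $\tau(k)$. Hence $\sigma_{i-1}\le\frac12$ and $a(\sigma_{i-1})=0$. The same argument applies to $q$. ∎

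### B.3 Proof of Theorem 3.1

Let $M$ be the largest integer with $C_*^2N\le\kappa$, where $N=4^{12M}$. Then $N\le\kappa$ and $NM=\Theta(\kappa\ln\kappa)$. For suitable $c$ and $\kappa_0$, the integer $M$ is as large as required and $K+1\le NM/8$. Multiplying the games of Lemma 3.4 by $L/C_*$ places them in $\mathcal F(L,\mu)$. This scaling does not affect items 1–3, so we omit it.

Draw a uniformly random unit vector $e$ and uniformly random orthonormal frames $A^{(1)},\dots,A^{(T)}$, all independent. Let $f_t=f_{e,A^{(t)}}$, and fix the random seed of the algorithm. Number the points of round $t$ by $j=1,\dots,K+1$, starting with the played point $z_t$.

**A simulated run.** Consider the run in which a query at the $j$-th point of round $t$ is answered using the right-hand side of (4), with $A=A^{(t)}$. That function involves neither $e$ nor any column with release time above $j$. So the $j$-th point of round $t$ is determined by the earlier frames and by the columns of $A^{(t)}$ with $\tau(k)<j$.

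Given these, $e$ is uniform on the unit sphere. Each column of $A^{(t)}$ with $\tau(k)\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-2NM\ge n/2$.

If $w$ is uniform on the unit sphere of a $d$-dimensional subspace and $z$ is fixed, then $\Pr(|\langle w,z\rangle|>s\|z\|)\le2\exp(-ds^2/2)$ (Ball, 1997, Lemma 2.2). We apply this with $s=1/N$. Each of the following inequalities fails with probability at most $2\exp(-n/(4N^2))\le2(\kappa T)^{-4}$:

- $|\langle A^{(t)}_k,e\rangle|\le1/N$, for a given $t$ and $k$.
- $|\langle w,z\rangle|\le2R/N$, where $(x,y)$ is the $j$-th simulated point of round $t$, $z\in\{\rho(x),\rho(y)\}$, and $w$ is either $e$ or a column of $A^{(t)}$ with $\tau(k)\ge j$.

There are at most $TN^3$ such inequalities. All of them hold with probability at least $1-2/\kappa\ge9/10$.

**The real run.** Assume that this event occurs. By Lemma 3.4, all $f_t$ lie in the required class. Moreover,
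$$2R/N=2\varepsilon^7<\tfrac12\varepsilon^{13/2}=\tfrac12\min_k\delta_k .$$
So the $j$-th simulated point of every round lies in the open set of Lemma 3.5, where the real and simulated functions agree. By induction over the queries, the real run coincides with the simulated run.

In particular, $|\zeta|,|\eta|<\frac12$ at every played point. Lemma 3.3 gives $g^*(z_t)\ge2$, while $g^*(0)=2+4\gamma$.

Now average over the seed and exchange the order of integration. There is a realization of $(e,A^{(1)},\dots,A^{(T)})$ for which all $f_t$ lie in the class and item 3 holds. Items 1 and 2 follow from Lemma 3.3. ∎

## C Proofs for the Algorithm

**Lemma C.1.** *Let $f\in\mathcal F(L,\mu)$, and let $\nu$ satisfy $\sup\psi\le\nu\le\inf\varphi$. Then $x^+=\mathrm{Prox}(f,x^0,y^0)$ satisfies*
$$\varphi(x^+)-\nu\le\Big(1-\frac1{6\kappa}\Big)\big(\varphi(x^0)-\nu\big)+\frac{g^*(x^0,y^0)}{24\kappa}.$$

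*Proof.* The function $h(x,y)=f(x,y)+L\|x-x^0\|^2$ is $L$-strongly convex and $3L$-smooth in $x$. Its minimizer satisfies $\hat x(y)=x^0-\nabla_xf(\hat x(y),y)/(2L)$, so $\hat x$ is $1$-Lipschitz. By Danskin's theorem, $d(y)=h(\hat x(y),y)$ has gradient $\nabla_yf(\hat x(y),y)$, which is $2L$-Lipschitz.

Let $\Phi(x)=\varphi(x)+L\|x-x^0\|^2$ and $P=\inf\Phi$. Then $\psi\le d\le P$ and $\nu\le P\le\varphi(x^0)$. The PL inequality in $y$ at $(\hat x(y),y)$, together with (5), gives
$$2\mu\big(P-d(y)\big)\le\|\nabla d(y)\|^2\le4L\big(P-d(y)\big). \tag{17}$$

*The inner loop converges.* Put
$$w_j=\|x^j-\hat x(y^j)\|,\qquad g_j=\nabla_yf(x^j,y^j),\qquad V_j=P-d(y^j)+\tfrac L2w_j^2 .$$
Since $\|g_j-\nabla d(y^j)\|\le Lw_j$, the smoothness of $d$ gives
$$d(y^{j+1})-d(y^j)\ge\frac{\langle\nabla d(y^j),g_j\rangle}{4L}-\frac{\|g_j\|^2}{16L}\ge\frac{\|\nabla d(y^j)\|^2}{8L}+\frac{\|g_j\|^2}{16L}-\frac{Lw_j^2}8 .$$
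Also $\|x^{j+1}-\hat x(y^j)\|\le w_j/2$. Hence $w_{j+1}\le w_j/2+\|g_j\|/(4L)$, and
$$\frac L2w_{j+1}^2\le\frac L4w_j^2+\frac{\|g_j\|^2}{16L}.$$
Combining these bounds with (17) yields $V_{j+1}\le(1-\frac1{4\kappa})V_j$.

By strong convexity, $\frac L2w_0^2\le f(x^0,y^0)-d(y^0)$. So $V_0\le2g^*(x^0,y^0)$, and
$$V:=V_{k_0}\le\frac{g^*(x^0,y^0)}{240\kappa^2}.$$

*The step makes progress.* Write $y=y^{k_0}$ and $w=w_{k_0}$. By the PL inequality in $y$ and (17),
$$\Phi(x^+)\le h(x^+,y)+\frac{\|g_{k_0}\|^2}{2\mu}\le d(y)+\frac{3L}2w^2+\frac{\|\nabla d(y)\|^2+L^2w^2}\mu\le P+7\kappa V .$$
Let $\ell=L\|\hat x(y)-x^0\|^2$. The PL inequality in $x$ gives $f(\hat x(y),y)-\psi(y)\le2\kappa\ell$. Hence
$$P-V-\nu\le d(y)-\psi(y)\le3\kappa\ell .$$
Since $L\|x^+-x^0\|^2\ge\ell/2-Lw^2$, we conclude that
$$\varphi(x^+)-\nu\le P-\nu+7\kappa V-\frac{P-\nu-V}{6\kappa}+2V\le\Big(1-\frac1{6\kappa}\Big)(P-\nu)+10\kappa V .$$
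The lemma follows from $P\le\varphi(x^0)$ and the bound on $V$. ∎

**Proof of Theorem 4.1.** A number $\nu$ as in Lemma C.1 exists by weak duality. Apply the lemma to $f_t$ with $\nu$ and to $\tilde f_t$ with $-\nu$, and add the results. This shows that each update of the main loop multiplies $g_t^*$ by at most $1-\frac1{12\kappa}$. Each update uses $2k_0$ queries.

A round contains $S=\lfloor K/(2k_0)\rfloor\ge K/(4k_0)$ updates. With $\vartheta=(1+\frac S{12\kappa})^{-1}\ge(1-\frac1{12\kappa})^S$, we obtain
$$g_{t+1}^*(z_{t+1})\le\vartheta\,g_t^*(z_t)+\sup_z\big(g^*_{t+1}(z)-g_t^*(z)\big).$$
Summing over $t<T$ and using $g_t^*\ge0$ gives $(1-\vartheta)\,\text{Dual-Gap}_T\le g_1^*(0)+U_T$. Finally, $1/(1-\vartheta)=1+12\kappa/S\le1+48\kappa k_0/K$. ∎
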